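\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ov}{\overline{v}}

\title{Inheritance of Convexity and of Higher Monotonicity\\ for Restricted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A correspondence divides each coalition of a set of $n$ players into teams, and so turns every cooperative game into a restricted game. We allow teams to overlap, and assume only that the restriction never increases the worth of the grand coalition in a nonnegative convex game. Such a correspondence preserves convexity of nonnegative games if and only if it is generated, by intersection, by its values on the $n+1$ coalitions with at least $n-1$ players, and the union of any two of these values is the clique complex of a chordal graph. For partition correspondences we settle all orders of monotonicity. For every $k\geq 3$, in contrast with convexity, $k$-monotonicity is inherited as soon as it is inherited for unanimity games. For partition correspondences that preserve superadditivity, all these properties can be decided with $\binom n2+n+1$ evaluations of the correspondence, and a deterministic algorithm needs $\binom n2$. In particular, inheritance of convexity for Skoda's correspondence $\tilde{\cP}_{\min}$ is decidable in polynomial time.
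\end{abstract}

\section{Introduction}

Let $N=\{1,\ldots,n\}$ be a set of players, with $n\geq 2$. A \emph{partition correspondence} $\cP$ divides each coalition $A\subseteq N$ into blocks, the teams that are able to work together. It turns a game $v$ into the restricted game
\begin{equation}\label{eqPartition}
\ov(A)=\sum_{F\in\cP(A)}v(F),\qquad A\subseteq N.
\end{equation}
The model goes back to \citet{Myerson}, whose correspondence $\cP_M$ divides a coalition into its connected components in a communication graph. One wants to know which properties of $v$ survive the restriction. Convexity has received the most attention, because a convex game has a nonempty core which contains its Shapley value \citep{Shapley}.

So far, effective answers have been obtained one correspondence at a time. \citet{NB} showed that $\cP_M$ preserves convexity exactly on cycle-complete graphs; see \citet{Slikker} and \citet{DV} for other properties. \citet{GS} introduced the correspondence $\cP_{\min}$, which deletes the lightest edges within a coalition of a weighted graph before taking components. For $\cP_{\min}$, \citet{Skoda19,Skoda20a} characterized inheritance of a weakened form of convexity and showed that it can be tested in polynomial time, and \citet{Skoda17b} did the same for convexity itself. \citet{Skoda20b} then studied the variant $\tilde{\cP}_{\min}$, which applies $\cP_{\min}$ to each component separately. The answer consists of eight conditions on the weighted graph, and the complexity of the problem was left open. In all these cases unanimity games turned out to be the only games that need testing.

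The closest general result is due to \citet{Skoda17a}. It characterizes the partition correspondences that preserve convexity, mainly through the absence of cyclic intersecting sequences, and it reduces the problem to the unanimity games and one further family of games. These conditions range over exponentially many coalitions. As pointed out by \citet{Skoda17b}, they do not readily reveal the structure of a correspondence, and more direct criteria are needed to check inheritance in practice.

In this paper we give such a criterion, in a wider setting. We allow the teams $F_1,\ldots,F_p$ of a coalition $A$ to overlap, and we avoid double counting by inclusion--exclusion:
\begin{equation}\label{eqCover}
\ov(A)=\sum_{\emptyset\neq J\subseteq\{1,\ldots,p\}}(-1)^{|J|+1}\,v\Bigl(\bigcap_{j\in J}F_j\Bigr).
\end{equation}
We write $\cK(A)$ for the family of all subsets of these teams. We obtain three main results.

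The first one (Theorem~\ref{thConvex}) concerns every correspondence which \emph{creates no worth}, meaning that $\ov(N)\leq v(N)$ for all nonnegative convex games $v$. This includes all partition correspondences. Convexity of nonnegative games is inherited if and only if two conditions hold. Each $\cK(A)$ must be the intersection of $\cK(N)$ and of the families $\cK(N\setminus\{i\})$ with $i\notin A$. Moreover, the union of any two of these $n+1$ families must be the family of cliques of a chordal graph. The same conditions are already necessary for the restrictions of nonnegative convex games to be exact, and they imply inheritance of $k$-monotonicity for all $k\geq2$. For partitions, the second condition says that $\binom n2$ explicit bipartite graphs are forests (Corollary~\ref{corForest}), which is a local form of the theorem of \citet{Skoda17a}.

The second result (Theorem~\ref{thHigher}) treats $k$-monotonicity for all partition correspondences and all orders $k\geq 3$; convexity is the order $k=2$. Since the obstruction at order $2$ is a cycle, one would expect a new obstruction of higher dimension at each order. There is none. For every $k\geq3$, inheritance of $k$-monotonicity is equivalent to the first condition alone, and therefore to inheritance for unanimity games. Thus convexity is the only order at which unanimity games do not suffice.

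The third result (Theorem~\ref{thAlgo}) is one algorithm that decides these properties for every partition correspondence preserving superadditivity. It uses $\binom n2+n+1$ evaluations of the correspondence, which is asymptotically optimal for deterministic algorithms. It runs in polynomial time for $\tilde{\cP}_{\min}$, which answers the question of \citet{Skoda20b}. We also show that the forest condition is automatic for a class of threshold rules on weighted graphs that contains $\cP_M$, $\cP_{\min}$ and $\tilde{\cP}_{\min}$. This gives a common reason why unanimity games were enough in those cases.

Our proofs follow the movement of Harsanyi dividends under restriction, an idea used by \citet{Owen} and \citet{DP}. We certify inequalities by partitioning families of sets into Boolean intervals, as in the theory of Stanley decompositions \citep[see][]{HSY}. The link between a single chordal graph and an inclusion--exclusion inequality for submodular functions is known \citep[see][]{Lee,KR}. The main new steps are a closure property of complexes with pairwise chordal unions (Lemma~\ref{lemClosure}) and a decomposition of the subsets of the three-dimensional cube (Lemma~\ref{lemCube}).

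Section~\ref{secPrelim} fixes the notation. Section~\ref{secConvex} deals with convexity and Section~\ref{secHigher} with the higher orders. Section~\ref{secAlgo} contains the algorithm and the application to weighted graphs, and Section~\ref{secConclusion} lists some open questions.

\section{Preliminary definitions and results}\label{secPrelim}

A \emph{game} is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. For $S\neq\emptyset$, the \emph{unanimity game} $u_S$ takes the value $1$ on the supersets of $S$ and $0$ elsewhere. Every game has a unique expansion $v=\sum_{S\neq\emptyset}m_v(S)\,u_S$, whose coefficients are the \emph{dividends} of $v$. We set $m_v(\emptyset)=0$, and $m_v(\cD)=\sum_{S\in\cD}m_v(S)$ for any family $\cD\subseteq2^N$.

For $L\subseteq B$, the \emph{interval} $[L,B]$ is the family of the sets $S$ with $L\subseteq S\subseteq B$, and $L$ is its \emph{bottom}. By inclusion--exclusion,
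\[
m_v([L,B])=\sum_{J\subseteq L}(-1)^{|J|}\,v(B\setminus J).
\]
For $k\geq2$, a game $v$ is \emph{$k$-monotone} if $m_v([L,B])\geq0$ whenever $2\leq|L|\leq k$. This agrees with the usual definition \citep{CJ}. The $2$-monotone games are the \emph{convex} (supermodular) games. Unanimity games are $k$-monotone for all $k$.

The \emph{core} of $v$ consists of the vectors $x\in\mathbb{R}^N$ such that $x(N)=v(N)$ and $x(A)\geq v(A)$ for all $A$, where $x(A)=\sum_{i\in A}x_i$. A game is \emph{exact} if for every $A$ its core contains a vector with $x(A)=v(A)$ \citep{Schmeidler}. Convex games are exact \citep{Shapley}.

We call a family of sets \emph{$k$-decomposable} if it is a disjoint union, possibly empty, of intervals whose bottoms have at most $k$ elements.

\begin{lemma}\label{lemPositive}
Let $k\geq2$. If $\cD$ is $k$-decomposable and $v$ is nonnegative and $k$-monotone, then $m_v(\cD)\geq0$.
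\end{lemma}

\begin{proof}
Only bottoms with fewer than two elements need attention. We have $m_v([\emptyset,B])=v(B)\geq0$, and $m_v([\{i\},B])=v(B)-v(B\setminus\{i\})\geq v(\{i\})\geq0$ by convexity.
\end{proof}

A \emph{complex} is a family of subsets of $N$ closed under taking subsets. We allow the \emph{void} complex, which has no member. The members with one or two elements are the vertices and the edges of the \emph{graph} of the complex. A graph is \emph{chordal} if each of its cycles of length at least $4$ has a chord. A complex is \emph{chordal} if it is void, or if its graph is chordal and its members are exactly the cliques of this graph, the empty clique included. A list of complexes is \emph{compatible} if each of them is chordal and the union of any two of them is chordal.

A vertex is \emph{simplicial} if its neighbors form a clique. By a theorem of \citet{Dirac}, a chordal graph which is not complete has two nonadjacent simplicial vertices. Hence, if $C$ is a clique of a chordal graph and some vertex lies outside $C$, then some simplicial vertex lies outside $C$. We also use the following standard fact.

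\begin{lemma}\label{lemGlue}
Let $F_1,\ldots,F_p$ be sets such that, for each $a\geq2$, the set $F_a\cap(F_1\cup\cdots\cup F_{a-1})$ is contained in some $F_b$ with $b<a$. Then $2^{F_1}\cup\cdots\cup2^{F_p}$ is chordal.
\end{lemma}

\begin{proof}
Adding $2^{F_a}$ creates no edge between old vertices. A new vertex is adjacent exactly to the other elements of $F_a$. So it lies on no chordless cycle of length at least $4$, and every clique containing it is a subset of $F_a$.
\end{proof}

For a family $\cD$ and an element $r$ we set
\[
\cD-r=\{S\in\cD: r\notin S\},\qquad \cD/r=\{S\setminus\{r\}: r\in S\in\cD\}.
\]
Both operations commute with unions and differences of families. Both map chordal complexes to chordal complexes, and hence compatible lists to compatible lists. If $\cD-r$ is $k$-decomposable and $\cD/r$ is $(k-1)$-decomposable, then $\cD$ is $k$-decomposable.

A \emph{correspondence} $\cK$ assigns to each $A\subseteq N$ a complex $\cK(A)$ with $\emptyset\in\cK(A)\subseteq2^A$. Its \emph{restricted game} is
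\[
\ov(A)=m_v(\cK(A)).
\]
This is (\ref{eqCover}), where $F_1,\ldots,F_p$ are the maximal members of $\cK(A)$. In particular, $\overline{u_S}(A)$ equals $1$ if $S\in\cK(A)$ and $0$ otherwise. We identify a partition correspondence $\cP$ with the correspondence for which $\cK(A)$ consists of $\emptyset$ and the subsets of the blocks of $\cP(A)$. Throughout the paper,
\[
\cK_0=\cK(N),\qquad \cK_i=\cK(N\setminus\{i\})\quad(i\in N),
\]
and $\cP_0,\cP_1,\ldots,\cP_n$ are defined in the same way.

We say that $\cK$ \emph{creates no worth} if $\ov(N)\leq v(N)$ for every nonnegative convex game $v$. Partition correspondences create no worth, because convex games are superadditive. We say that $\cK$ \emph{preserves} $k$-monotonicity if $\ov$ is $k$-monotone for every nonnegative $k$-monotone game $v$.

For partition correspondences, the word ``nonnegative'' can be dropped from the last definition. Indeed, a $k$-monotone game is the sum of an additive game and of a $k$-monotone game vanishing on singletons. The first is unchanged by~(\ref{eqPartition}), and the second is nonnegative.

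\section{Inheritance of convexity}\label{secConvex}

We introduce two conditions, show that they are necessary, and then prove that together they are sufficient.

\medskip
\begin{mdframed}
\textbf{Intersection Condition.} \it For every $A\subseteq N$,
\[
\cK(A)=\cK_0\cap\bigcap_{i\in N\setminus A}\cK_i .
\]
\end{mdframed}
\medskip

Taking $A=N\setminus\{i\}$ shows that this condition implies $\cK_i\subseteq\cK_0$. For a nonempty $S\in\cK_0$ we define
\[
I(S)=\{i\in N: S\notin\cK_i\}.
\]
This is the set of players without whom the members of $S$ cannot form a team, and it contains $S$. The Intersection Condition says that a nonempty set $S$ belongs to $\cK(A)$ if and only if $S\in\cK_0$ and $I(S)\subseteq A$. For partitions, the equivalence of 1) and 2) below restates a result of \citet{GS}.

\begin{proposition}\label{propUnanimity}
For any correspondence $\cK$, the following are equivalent:
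\begin{enumerate}[1)]
\item The Intersection Condition is satisfied.
\item $\overline{u_S}$ is convex for every $S\neq\emptyset$.
\item $\overline{u_S}$ is exact for every $S\neq\emptyset$.
\end{enumerate}
If they hold, then for every game $v$ and all $\emptyset\neq L\subseteq B\subseteq N$,
\begin{equation}\label{eqDerivative}
m_{\ov}([L,B])=m_v\Bigl(\cK(B)\setminus\bigcup_{i\in L}\cK_i\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Assume 1). Then $\overline{u_S}=u_{I(S)}$ if $S\in\cK_0$, and $\overline{u_S}=0$ otherwise. This gives 2). By linearity, $m_{\ov}([L,B])$ is the sum of $m_v(S)$ over the nonempty $S\in\cK_0$ with $L\subseteq I(S)\subseteq B$, which is (\ref{eqDerivative}). Clearly 2) implies 3).

Assume 3), and let $g=\overline{u_S}$. The core vectors of $g$ are nonnegative. If $S\notin\cK_0$, then the core is $\{0\}$, so $g=0$ and $S$ belongs to no $\cK(A)$. Let $S\in\cK_0$. For $i\notin I(S)$ we have $g(N\setminus\{i\})=g(N)=1$, so $x_i=0$ for every core vector $x$. If $I(S)\subseteq A$, then $x(A)=1$ on the whole core, and exactness gives $g(A)=1$. If instead there is a player $i\in I(S)\setminus A$, then exactness gives a core vector with $x(N\setminus\{i\})=0$, and $g(A)\leq x(A)=0$. This proves 1).
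\end{proof}

\begin{mdframed}
\textbf{Chordal Condition.} \it The complex $\cK_i\cup\cK_j$ is chordal for all $0\leq i\leq j\leq n$.
\end{mdframed}

\begin{proposition}\label{propChordal}
Assume that $\cK$ creates no worth and that $\ov$ is exact for every nonnegative convex game $v$. Then the Chordal Condition is satisfied.
\end{proposition}

\begin{proof}
By Proposition~\ref{propUnanimity}, the Intersection Condition holds. Let $\Gamma=\cK_i\cup\cK_j$. We first show that
\begin{equation}\label{eqTest}
m_v(\Gamma)\leq v(N)\quad\text{for every nonnegative convex game }v.
\end{equation}
It is enough to prove $m_v(\Gamma)\leq\ov(N)$. If $i=0$, then $\Gamma=\cK_0$ and we have equality. If $i=j\geq1$, take any core vector $x$ of $\ov$. As $\ov(\{i\})$ equals $0$ or $v(\{i\})$, we have $x_i\geq0$, and so $m_v(\Gamma)=\ov(N\setminus\{i\})\leq x(N)=\ov(N)$. If $1\leq i<j$, take a core vector $x$ of $\ov$ with $x(N\setminus\{i,j\})=\ov(N\setminus\{i,j\})$. Then
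\begin{align*}
m_v(\Gamma)&=\ov(N\setminus\{i\})+\ov(N\setminus\{j\})-\ov(N\setminus\{i,j\})\\
&\leq x(N\setminus\{i\})+x(N\setminus\{j\})-x(N\setminus\{i,j\})=\ov(N).
\end{align*}

We now show that a complex $\Gamma\ni\emptyset$ satisfying (\ref{eqTest}) is chordal. We use the games
\[
w_S(A)=\max(|A\cap S|-|S|+2,\,0),\qquad v_S(A)=\max(|A\cap S|-1,\,0),
\]
for $|S|\geq2$. The games $v_S$ are those of \citet{Skoda17a}. Both $w_S$ and $v_S$ are nonnegative. They are convex, being convex functions of $|A\cap S|$, and their dividends vanish outside $2^S$.

Suppose that $\Gamma$ has a minimal nonmember $S$ with $|S|\geq3$. Then
\[
w_S(N)-m_{w_S}(\Gamma)=m_{w_S}(S)=2-|S|<0,
\]
contradicting (\ref{eqTest}). Hence the members of $\Gamma$ are the cliques of its graph. Suppose that $S$ is the vertex set of a chordless cycle of this graph, with $|S|\geq4$. The dividends of $v_S$ equal $0$ on singletons and $1$ on the pairs in $S$. So $m_{v_S}(\Gamma)=|S|>v_S(N)$, again a contradiction.
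\end{proof}

\begin{theorem}\label{thConvex}
Let $\cK$ be a correspondence that creates no worth. The following are equivalent:
\begin{enumerate}[1)]
\item $\cK$ preserves convexity.
\item $\ov$ is exact for every nonnegative convex game $v$.
\item $\cK$ preserves $k$-monotonicity for every $k\geq2$.
\item The Intersection and Chordal conditions are satisfied.
\end{enumerate}
\end{theorem}

It remains to prove that 4) implies 3). The Chordal Condition only speaks of the largest coalitions. The first lemma will allow us to transport it to all the others.

\begin{lemma}\label{lemClosure}
If $\Gamma_1,\Gamma_2,\Gamma_3$ are compatible complexes, not necessarily distinct, then $(\Gamma_1\cup\Gamma_2)\cap\Gamma_3$ is chordal.
\end{lemma}

\begin{proof}
Let $G_a$ be the graph of $\Gamma_a$. We may assume that $\Gamma_1\cup\Gamma_2$ and $\Gamma_3$ are not void. Each of them consists of the cliques of its graph, so their intersection consists of the cliques of $(G_1\cup G_2)\cap G_3$. Suppose that this graph has a chordless cycle $C$ of length at least $4$. As $G_1\cup G_2$ is chordal, $C$ has a chord in it, say in $G_1$. This chord is not in $G_3$.

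Place the vertices of $C$ on a circle in their cyclic order, so that every set of at least three of them spans a convex polygon. Among the edges of $G_1\cup G_3$ joining vertices of $C$, call \emph{blue} those in $G_3$ and \emph{red} the others. The polygon $C$ has blue sides and a red diagonal. Choose a minimal subset $W$ of the vertices of $C$ whose polygon has blue sides and a red diagonal. Then $|W|\geq4$, and
\begin{equation}\label{eqCross}
\text{every blue diagonal of $W$ crosses every red diagonal of $W$.}
\end{equation}
Otherwise we could cut $W$ along a blue diagonal and keep a smaller polygon with a red diagonal.

If the sides of a polygon belong to a chordal graph, then by repeated cutting the polygon can be triangulated with edges of that graph, starting from any diagonal in the graph. So $W$ has a triangulation by blue diagonals. As $G_1\cup G_3$ is chordal, $W$ also has a triangulation by edges of $G_1\cup G_3$ which contains a red diagonal. By (\ref{eqCross}), all the diagonals of this second triangulation are red.

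The red triangulation has two distinct ears, that is, vertices $y$ and $z$ each of which is cut off by a diagonal joining its two neighbors on $W$. A diagonal that crosses the one cutting off $y$ must end at $y$, and likewise for $z$. By (\ref{eqCross}), $\{y,z\}$ is therefore the only blue diagonal. Since the blue triangulation has $|W|-3$ diagonals, we get $|W|=4$.

Both diagonals of $W$ are edges of $G_1\cup G_3$, so $W$ is a clique of this graph and $W\in\Gamma_1\cup\Gamma_3$. As $W$ contains a red edge, $W\notin\Gamma_3$. Hence $W\in\Gamma_1$, and $\{y,z\}$ is an edge of $G_1\cap G_3$. Being a diagonal of $W$, it is not a side of $C$. So it is a chord of $C$ in $(G_1\cup G_2)\cap G_3$, a contradiction.
\end{proof}

\begin{lemma}\label{lemDecomposition}
Let $\Gamma$ be a chordal complex and let $\Gamma_1,\ldots,\Gamma_k\subseteq\Gamma$ be compatible complexes, with $k\geq2$. Then $\Gamma\setminus(\Gamma_1\cup\cdots\cup\Gamma_k)$ is $k$-decomposable.
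\end{lemma}

\begin{proof}
We start with the following claim: if $\Gamma$ is chordal and $\Lambda\subseteq\Gamma$ is void or of the form $2^C$, then $\Gamma\setminus\Lambda$ is $1$-decomposable. Set $C=\emptyset$ if $\Lambda$ is void, and argue by induction on the number of vertices of $\Gamma$ outside $C$. If there is none, then $\Gamma\setminus\Lambda\subseteq\{\emptyset\}$. Otherwise, choose a simplicial vertex $r\notin C$, and let $X$ be its set of neighbors. Then $(\Gamma\setminus\Lambda)/r=[\emptyset,X]$ is $0$-decomposable, and $(\Gamma\setminus\Lambda)-r=(\Gamma-r)\setminus\Lambda$ is $1$-decomposable by induction. The claim follows.

Let $\cD=\Gamma\setminus(\Gamma_1\cup\cdots\cup\Gamma_k)$. We use induction on $k$ and, for fixed $k$, on the number of vertices of $\Gamma$. If $\Gamma$ has no vertex, then $\cD\subseteq\{\emptyset\}$. Otherwise, let $r$ be a simplicial vertex of $\Gamma_1\cup\Gamma_2$, or any vertex of $\Gamma$ if $\Gamma_1\cup\Gamma_2$ has no vertex. The family $\cD-r$ is $k$-decomposable by the inner induction.

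The complex $(\Gamma_1/r)\cup(\Gamma_2/r)$ is void or of the form $2^C$. So it equals one of its two terms, say $\Gamma_2/r$, and
\[
\cD/r=(\Gamma/r)\setminus\bigl((\Gamma_2/r)\cup\cdots\cup(\Gamma_k/r)\bigr).
\]
This family is $(k-1)$-decomposable, by the claim if $k=2$ and by the outer induction if $k\geq3$. Hence $\cD$ is $k$-decomposable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thConvex}]
Clearly 3) implies 1), and 1) implies 2). By Propositions~\ref{propUnanimity} and~\ref{propChordal}, 2) implies 4).

Assume 4). We claim that for every $B\subseteq N$ the list
\begin{equation}\label{eqList}
\cK(B)\cap\cK_0,\ \ \cK(B)\cap\cK_1,\ \ \ldots,\ \ \cK(B)\cap\cK_n
\end{equation}
is compatible. For $B=N$ this is the Chordal Condition. Assume it for $B$, and let $j\in B$. By the Intersection Condition, the list for $B\setminus\{j\}$ is obtained by intersecting each member of (\ref{eqList}) with its member $\cK(B)\cap\cK_j$. By Lemma~\ref{lemClosure}, the new list is compatible. This proves the claim.

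Let $v$ be nonnegative and $k$-monotone, and let $L\subseteq B$ with $2\leq|L|\leq k$. The first member of (\ref{eqList}) is $\cK(B)$, which is therefore chordal. Lemma~\ref{lemDecomposition}, applied to $\cK(B)$ and to the complexes $\cK(B)\cap\cK_i$ with $i\in L$, shows that $\cK(B)\setminus\bigcup_{i\in L}\cK_i$ is $k$-decomposable. By (\ref{eqDerivative}) and Lemma~\ref{lemPositive}, we get $m_{\ov}([L,B])\geq0$.
\end{proof}

\begin{remark}
A correspondence creates no worth if and only if $\cK_0$ is chordal. Necessity is the second half of the proof of Proposition~\ref{propChordal}. Sufficiency follows from Lemmas~\ref{lemPositive} and~\ref{lemDecomposition}, with $\Gamma=2^N$ and $\Gamma_1=\Gamma_2=\cK_0$. The assumption cannot be removed from Theorem~\ref{thConvex}. If $n\geq3$ and $\cK(A)$ consists of the subsets of $A$ with at most two elements, then convexity is preserved but $\cK_0$ is not chordal.
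\end{remark}

\begin{example}
Let the players stand on a line, and let a team be a run of at most $r$ consecutive players who are all present. For $r=3$ and $n=4$, for instance, $\ov(N)=v(\{1,2,3\})+v(\{2,3,4\})-v(\{2,3\})$. A nonempty set belongs to $\cK(A)$ if and only if the shortest run containing it has at most $r$ players and lies in $A$. So the Intersection Condition holds. Every complex whose maximal members are runs is chordal, by Lemma~\ref{lemGlue} applied to these runs from left to right. Hence this correspondence preserves $k$-monotonicity for all $k\geq2$.
\end{example}

We now specialize to a partition correspondence $\cP$. For distinct $i,j\in N$, let $H_{ij}$ be the bipartite graph with the blocks of $\cP_i$ on one side and the blocks of $\cP_j$ on the other, two blocks being adjacent when they intersect. The same graph is used in phylogenetics to test the compatibility of two characters \citep{EM}.

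\medskip
\begin{mdframed}
\textbf{Forest Condition.} \it The graph $H_{ij}$ has no cycle, for all distinct $i,j\in N$.
\end{mdframed}

\begin{corollary}\label{corForest}
A partition correspondence preserves convexity if and only if it satisfies the Intersection and Forest conditions.
\end{corollary}

\begin{proof}
Each $\cK_i$ is chordal, and the Intersection Condition gives $\cK_0\cup\cK_i=\cK_0$. So it suffices to show, for distinct $i,j\in N$, that $\cK_i\cup\cK_j$ is chordal if and only if $H_{ij}$ is a forest.

If $H_{ij}$ is a forest, order its vertices so that each has at most one earlier neighbor, and apply Lemma~\ref{lemGlue}. Conversely, let $F_1,\ldots,F_{2t}$ be a cycle of $H_{ij}$, with $t\geq2$, and choose $x_a\in F_a\cap F_{a+1}$, the indices being taken modulo $2t$. The player $x_a$ lies in no vertex of $H_{ij}$ other than $F_a$ and $F_{a+1}$. Hence $x_1,\ldots,x_{2t}$ is a chordless cycle in the graph of $\cK_i\cup\cK_j$.
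\end{proof}

This gives a parametrization. Choose a partition $\cP_0$ of $N$ and, for each $i$, a partition $\cP_i$ of $N\setminus\{i\}$ whose blocks are contained in blocks of $\cP_0$. Define $\cP(A)$ as the coarsest common refinement on $A$ of $\cP_0$ and of the $\cP_i$ with $i\notin A$. Every partition correspondence satisfying the Intersection Condition arises exactly once in this way, and it preserves convexity exactly when the Forest Condition holds.

\begin{example}\label{exSquare}
Let $n=6$. Take $\cP_0=\{N\}$, $\cP_i=\{N\setminus\{i\}\}$ for $i\leq4$, and
\[
\cP_5=\{\{1,2\},\{3,4\},\{6\}\},\qquad \cP_6=\{\{2,3\},\{1,4\},\{5\}\}.
\]
The graph $H_{56}$ has a cycle. For $S=\{1,2,3,4\}$ and $v=v_S$ we have $\ov(N)+\ov(S)=3$, whereas $\ov(S\cup\{5\})+\ov(S\cup\{6\})=4$. So convexity is inherited for unanimity games but not for all convex games.
\end{example}

\section{Inheritance of $k$-monotonicity for partition correspondences}\label{secHigher}

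The phenomenon of Example~\ref{exSquare} has no analogue at any higher order.

\begin{theorem}\label{thHigher}
Let $\cP$ be a partition correspondence and let $k\geq3$. The following are equivalent:
\begin{enumerate}[1)]
\item $\ov$ is $k$-monotone for every $k$-monotone game $v$.
\item $\overline{u_S}$ is convex for every $S\neq\emptyset$.
\item The Intersection Condition is satisfied.
\end{enumerate}
\end{theorem}

In particular, all orders $k\geq3$ are preserved by the same partition correspondences, and each of these correspondences maps every $3$-monotone game to a convex game. The proof rests on a property of the cube $\{0,1\}^3$, whose six \emph{facets} are obtained by fixing one coordinate. The corresponding property of the square, with $2$ in place of $3$, is false.

\begin{lemma}\label{lemCube}
The family of the subsets of $\{0,1\}^3$ that are contained in no facet is $3$-decomposable.
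\end{lemma}

\begin{proof}
Let $P=\{000,111\}$, and list the six other points as
\[
h_0=100,\quad h_1=110,\quad h_2=010,\quad h_3=011,\quad h_4=001,\quad h_5=101,
\]
with indices modulo $6$. The facets are the sets $\{h_{t-1},h_t,h_{t+1},p_t\}$, where $p_t=000$ for odd $t$ and $p_t=111$ for even $t$. Let $q_t$ be the element of $P$ other than $p_t$. We call $\{t-1,t,t+1\}$ the \emph{arc} with center $t$. We classify the subsets $S$ of the cube according to $W=\{t:h_t\in S\}$.

\smallskip\noindent
\textbf{Case 1.} $W\subseteq\{t,t+1\}$ for some $t$. Then $W$ lies in an arc with even center and in an arc with odd center. So $S$ is in no facet if and only if $P\subseteq S$. These sets are partitioned by $[P,P]$ and the six intervals
\[
[P\cup\{h_t\},\ P\cup\{h_t,h_{t+1}\}].
\]

\noindent
\textbf{Case 2.} $\{t-1,t+1\}\subseteq W\subseteq\{t-1,t,t+1\}$ for some $t$. Then $W$ lies in only one arc, and $S$ is in no facet if and only if $q_t\in S$. These sets are partitioned by the six intervals
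\[
[\{h_{t-1},h_{t+1},q_t\},\ P\cup\{h_{t-1},h_t,h_{t+1}\}].
\]

\noindent
\textbf{Case 3.} $W$ lies in no arc. Then $S$ is in no facet, whatever $S\cap P$ is. The complement of an arc is an arc, so this case occurs exactly when $W$ meets every arc. The following table partitions these sets $W$ into intervals. Sets are written as strings of digits.
\[
\begin{array}{c|c|l}
W\cap\{0,3\}&W\text{ must meet}&\text{intervals}\\ \hline
03&\text{no further set}&[03,012345]\\
0&12,\ 24,\ 45&[024,01245],\ [025,0125],\ [014,0145]\\
3&12,\ 15,\ 45&[135,12345],\ [235,2345],\ [134,1234]\\
\emptyset&12,\ 24,\ 45,\ 15&[14,1245],\ [25,125],\ [245,245]
\end{array}
\]
Replacing each digit $t$ by $h_t$ and adding $P$ to the top of each interval gives a partition of the sets $S$ of this case.

In the three cases, all bottoms have at most three elements.
\end{proof}

We say that a partition \emph{splits} a set if this set meets at least two of its blocks.

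\begin{lemma}\label{lemSplit}
Let $\pi_1,\ldots,\pi_\ell$ be partitions of a finite set $F$, with $\ell\geq1$. The family of the subsets of $F$ that are split by all of them is $\max(\ell,3)$-decomposable.
\end{lemma}

\begin{proof}
Fix a linear order on $F$. By repeating a partition, we may assume $\ell\geq3$.

Let $\ell=3$. Number the blocks of each $\pi_t$, and let $c_t(x)$ be the number of the block containing $x$. For a triple of integers $a=(a_1,a_2,a_3)$, let
\[
F_a=\{x\in F: c_t(x)\geq a_t\text{ for }t=1,2,3\}.
\]
Define $f_a:F_a\to\{0,1\}^3$ by letting the $t$-th coordinate of $f_a(x)$ be $0$ if $c_t(x)=a_t$ and $1$ otherwise. Let $\cD_a$ be the family of the sets $S$ that are split by the three partitions and satisfy $\min_{x\in S}c_t(x)=a_t$ for $t=1,2,3$. The families $\cD_a$ partition the family under study. Moreover, $S\in\cD_a$ if and only if $S\subseteq F_a$ and $f_a(S)$ lies in no facet.

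By Lemma~\ref{lemCube}, $\cD_a$ is therefore a disjoint union of families of the form $\{S\subseteq F_a: L\subseteq f_a(S)\subseteq B\}$, with $|L|\leq3$. Such a family consists of the subsets of $f_a^{-1}(B)$ that meet each of the disjoint sets $f_a^{-1}(y)$, $y\in L$. Classify its members by their least element in each of these $|L|$ sets. Every class is an interval whose bottom has $|L|$ elements. This settles the case $\ell=3$.

Let $\ell>3$. By induction, the sets split by $\pi_1,\ldots,\pi_{\ell-1}$ are partitioned into intervals $[L,B]$ with $|L|\leq\ell-1$, and necessarily $L\neq\emptyset$. If $\pi_\ell$ splits $L$, then it splits every member of $[L,B]$. Otherwise $L$ lies in a block $C$ of $\pi_\ell$, and the members split by $\pi_\ell$ are those that meet $B\setminus C$. Classifying them by their least element in $B\setminus C$ gives intervals whose bottoms have $|L|+1$ elements.
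\end{proof}

\begin{proof}[Proof of Theorem~\ref{thHigher}]
Clearly 1) implies 2), and 2) implies 3) by Proposition~\ref{propUnanimity}. Assume 3), and let $v$ be $k$-monotone. As noted in Section~\ref{secPrelim}, we may take $v$ nonnegative. Let $L\subseteq B$ with $2\leq|L|\leq k$, and let $\cD=\cK(B)\setminus\bigcup_{i\in L}\cK_i$.

For $i\in L$, let $\pi_i$ be the partition of $N$ obtained by adding the block $\{i\}$ to $\cP_i$. A set with at least two elements lies outside $\cK_i$ if and only if $\pi_i$ splits it. As $|L|\geq2$, every set with at most one element belongs to some $\cK_i$ with $i\in L$. So $\cD$ is the disjoint union, over the blocks $F$ of $\cP(B)$, of the families of the subsets of $F$ that are split by every $\pi_i$ with $i\in L$. By Lemma~\ref{lemSplit}, and as $k\geq3$, the family $\cD$ is $k$-decomposable. By (\ref{eqDerivative}) and Lemma~\ref{lemPositive}, we get $m_{\ov}([L,B])\geq0$.
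\end{proof}

\begin{remark}\label{remOverlap}
Theorem~\ref{thHigher} does not extend to overlapping teams. Let $n=k+2$ and fix three players $a,b,c$. Let $\cK(A)=2^A$ if $c\in A$, and otherwise let $\cK(A)$ consist of the subsets of $A$ that do not contain $\{a,b\}$. This correspondence creates no worth and satisfies the Intersection Condition. Let $S=N\setminus\{c\}$. The game $v=\sum_{i\in S}u_{S\setminus\{i\}}-u_S$ is nonnegative and $k$-monotone. But (\ref{eqDerivative}) gives $m_{\ov}([N\setminus\{a,b\},N])=-1$, so $\ov$ is not $k$-monotone.
\end{remark}

\section{Recognition and correspondences on weighted graphs}\label{secAlgo}

A correspondence is \emph{monotone} if $\cK(A)\subseteq\cK(B)$ whenever $A\subseteq B$. By a theorem of \citet{GS}, a partition correspondence is monotone if and only if it preserves superadditivity. An \emph{evaluation} of a partition correspondence at $A$ returns the number of the block of each player of $A$.

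\begin{theorem}\label{thAlgo}
Given a monotone partition correspondence, one can decide whether it preserves convexity, and whether it preserves $k$-monotonicity for $k\geq3$, with at most $\binom n2+n+1$ evaluations and $O(n^3)$ further operations. For $n\geq4$, every deterministic algorithm deciding either property for monotone partition correspondences makes at least $\binom n2$ evaluations on some input.
\end{theorem}

\begin{proof}
We evaluate $\cP_0,\ldots,\cP_n$ and compute $I(\{x,y\})$ for each pair $\{x,y\}\in\cK_0$. This takes $O(n^3)$ operations. With one more evaluation for each such pair, we test whether
\begin{equation}\label{eqPairTest}
\{x,y\}\in\cK\bigl(I(\{x,y\})\bigr).
\end{equation}

The Intersection Condition implies that all these tests succeed. Conversely, assume that they succeed, and let $A\subseteq N$. By monotonicity, $\cK(A)$ is contained in $\cK_0\cap\bigcap_{i\notin A}\cK_i$. Let $S$ belong to this intersection. Then $S\subseteq A$, and every pair $\{x,y\}\subseteq S$ satisfies $I(\{x,y\})\subseteq A$. By (\ref{eqPairTest}) and monotonicity, every such pair lies in a block of $\cP(A)$. Hence $S\in\cK(A)$, and the Intersection Condition holds.

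Each graph $H_{ij}$ has at most $2n$ vertices and $n$ edges. It can be built in $O(n)$ operations, by bucket sorting the players according to their two block numbers, and it can be tested for a cycle within the same bound. Corollary~\ref{corForest} and Theorem~\ref{thHigher} now give the answers.

For the lower bound, run an algorithm on the correspondence that leaves every coalition in one block. It satisfies $\ov=v$ for all $v$. Suppose that some pair $\{x,y\}$ is not evaluated. Change the value at this pair, and nowhere else, to $\{\{x\},\{y\}\}$. The new correspondence is monotone, and the algorithm gives the same answer on it. As $n\geq4$, the partitions $\cP_0,\ldots,\cP_n$ are unchanged, so the Intersection Condition fails. The answer is therefore wrong.
\end{proof}

\begin{remark}
Monotonicity is essential here. Without it, the value may be changed at any one coalition $A$ with $2\leq|A|\leq n-2$, and the same argument shows that $2^n-2n-2$ evaluations are needed.
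\end{remark}

We finally return to weighted graphs $G=(N,E,w)$. Let $E(A)$ be the set of edges with both ends in $A$. A \emph{threshold} is a function $\tau:2^N\to\mathbb{R}\cup\{\pm\infty\}$ such that $\tau(A)\geq\tau(B)$ whenever $A\subseteq B$. Let $\cP_\tau(A)$ be the partition of $A$ into the components formed by the edges of $E(A)$ with weight greater than $\tau(A)$. Let $\tilde{\cP}_\tau(A)$ be the union of the partitions $\cP_\tau(C)$ over the components $C$ of $(A,E(A))$. Both correspondences are monotone.

The constant threshold $-\infty$ gives $\cP_M$. The threshold $\tau(A)=\min_{e\in E(A)}w(e)$, with $\min\emptyset=+\infty$, gives $\cP_{\min}$ and $\tilde{\cP}_{\min}$. Other choices delete, for example, the $r$ lowest weight levels of each coalition.

\begin{proposition}\label{propThreshold}
For every weighted graph and every threshold $\tau$, the correspondences $\cP_\tau$ and $\tilde{\cP}_\tau$ satisfy the Forest Condition.
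\end{proposition}

\begin{proof}
Suppose that $H_{ij}$ has a cycle. A block of $\cP_j$ on this cycle meets two blocks of $\cP_i$. The cycle contains at least two blocks of $\cP_j$, so one of them avoids $i$. The same statements hold with $i$ and $j$ exchanged.

Consider $\cP_\tau$. By symmetry, we may assume $\tau(N\setminus\{i\})\leq\tau(N\setminus\{j\})$. Let $F$ be a block of $\cP_j$ on the cycle with $i\notin F$. It is connected by edges of weight greater than $\tau(N\setminus\{i\})$. So it lies in one block of $\cP_i$, a contradiction.

Consider $\tilde{\cP}_\tau$. Let $C_j$ be the component of $G-j$ containing $i$, and let $C_i$ be the component of $G-i$ containing $j$. A component $C\neq C_j$ of $G-j$ is a subset of $N\setminus\{i\}$. By monotonicity, each block of $\cP_j$ inside $C$ lies in one block of $\cP_i$, and so is not on the cycle. Hence the blocks of $\cP_j$ on the cycle lie in $C_j$. Similarly, the blocks of $\cP_i$ on the cycle lie in $C_i$.

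By symmetry, we may assume $\tau(C_i)\leq\tau(C_j)$. Let $F$ be a block of $\cP_j$ on the cycle with $i\notin F$. It is connected in $G-i$ and meets $C_i$, so $F\subseteq C_i$. As it is connected by edges of weight greater than $\tau(C_i)$, it lies in one block of $\cP_i$, a contradiction.
\end{proof}

\begin{corollary}
Let $\cP$ be one of the correspondences $\cP_\tau$ and $\tilde{\cP}_\tau$, and let $k\geq2$. Then $\cP$ preserves $k$-monotonicity if and only if $\overline{u_S}$ is convex for all $S\neq\emptyset$, and if and only if (\ref{eqPairTest}) holds for every pair $\{x,y\}\in\cK_0$. For $\cP_{\min}$ and $\tilde{\cP}_{\min}$, this can be decided in $O(n^2(n+|E|))$ operations.
\end{corollary}

\begin{proof}
By Proposition~\ref{propThreshold}, Corollary~\ref{corForest} and Theorem~\ref{thHigher}, preservation of $k$-monotonicity is equivalent to the Intersection Condition. The two equivalences then follow from Proposition~\ref{propUnanimity} and from the proof of Theorem~\ref{thAlgo}. One evaluation of $\cP_{\min}$ or $\tilde{\cP}_{\min}$ takes $O(n+|E|)$ operations.
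\end{proof}

\section{Conclusion}\label{secConclusion}

For correspondences that create no worth, inheritance of convexity comes down to one intersection formula and to the chordality of pairwise unions of $n+1$ complexes. For partition correspondences, the results cover every order of monotonicity: the Intersection Condition decides all orders $k\geq3$, and convexity requires the Forest Condition in addition. Whether a given monotone partition correspondence has these properties can then be checked directly, without a structural analysis of the underlying graph.

Three questions remain. For overlapping teams and a single order $k\geq3$, Theorem~\ref{thConvex} gives only a sufficient condition, and Remark~\ref{remOverlap} shows that the Intersection Condition is not enough. We also do not know which correspondences preserve convexity while creating worth. Finally, it would be useful to have a similar local criterion for the $\mathcal{F}$-convexity of \citet{GS}, in which the convexity inequalities are imposed only on connected coalitions.

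\end{document}
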